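\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Ranking Advance and Spot Selling in Queues: General Waiting Costs, Multiple Servers, and Joint Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare advance and spot selling at a single price in an unobservable queue. For an M/M/1 queue with uniform waiting costs and scarce capacity, Liu and Zhan showed that valuation uncertainty favors advance selling and capacity uncertainty favors spot selling. We allow a general waiting-cost distribution. With known capacity, advance selling weakly dominates for every valuation distribution if and only if the marginal customer's delay cost is convex in demand. With known valuation, we give an explicit convexity condition under which spot selling weakly dominates in the M/M/1 queue for all capacity distributions below a given bound. For regular cost distributions, this condition is also necessary for dominance at every valuation. When capacity is scarce and waiting costs have an increasing generalized failure rate, spot dominance extends to M/G/1 queues and to M/M/$n$ queues with a random number of servers. Finally, in the model of Liu and Zhan with both uncertainties present, we characterize dominance for comonotone shocks of any size and derive the switching boundary for small shocks with any correlation.
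\end{abstract}

\section{Introduction}

A congested service can sell its tickets before or after customers learn the conditions of the day. These conditions include how much the service is worth and how fast it is delivered. Selling in advance fixes the number of tickets and collects the marginal buyer's average willingness to pay. Selling on the spot fixes the price and lets volume respond.

Liu and Zhan \cite{LZ} compare the two strategies in an M/M/1 queue in which waiting costs are uniform on $[0,1]$ and capacity is scarce, meaning that the service rate $\mu$ never exceeds the potential arrival rate $\lambda$. They show that advance selling earns weakly more if only the valuation $v$ is random, and weakly less if only $\mu$ is random. They leave other cost distributions and multi-server systems open, and they examine joint uncertainty numerically.

This paper addresses all three questions. Let $c(x)$ be the $x$-quantile of the waiting cost, and let $W(x)$ be the expected sojourn time when a fraction $x$ of the market joins. Dominance always means weak dominance in optimal expected revenue. We obtain four results.
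\begin{enumerate}
\item[(i)] With known capacity, advance selling dominates for all valuation distributions if and only if $c(x)W(x)$ is convex (Proposition~\ref{p:val}). This covers every distribution of positive waiting costs and every continuous nondecreasing delay function. The condition fails, for example, for lognormal costs.
\item[(ii)] In the M/M/1 queue, spot selling dominates for all known valuations and all capacity distributions on $[0,\mu_h]$ if $(\mu_h-\lambda x)^2/c(x)$ is convex. The converse holds whenever the cost distribution is regular, that is, $xc(x)$ is convex (Proposition~\ref{p:cap}). Scarcity is not assumed.
\item[(iii)] If the valuation is known, capacity is scarce, and waiting costs have an increasing generalized failure rate, spot selling dominates in every M/G/1 queue with random speed and finite service-time variance. The same holds in the M/M/$n$ queue with random $n$ (Proposition~\ref{p:gen}).
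\item[(iv)] In the model of \cite{LZ}, take any set of states on which $v$ and $\mu$ are positive and rise together. Advance selling dominates for all distributions on this set if and only if $(1+\lambda v)/\mu$ is nondecreasing along it, and spot selling does so if and only if the ratio is nonincreasing (Proposition~\ref{p:joint}). For small shocks with arbitrary dependence, we find the revenue gap to second order (Proposition~\ref{p:small}).
\end{enumerate}

\subsection*{Related Literature}

Strategic joining in queues goes back to Naor \cite{Naor} and, for unobservable queues, to Edelson and Hildebrand \cite{EH}. Hassin \cite{Hassin} asks whether a single server should reveal a random service rate, service quality or waiting cost, with and without state-dependent prices. His single-price comparison is a forerunner of ours. In our model customers differ in their waiting costs, and ticket holders may balk after seeing the state. On the marketing side, Xie and Shugan \cite{XS} explain the gains from advance selling by buyers' uncertainty about their valuations.

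The comparison is also an instance of the choice between setting a price and setting a quantity. The second-order method of Proposition~\ref{p:small} is that of Weitzman \cite{Weitzman}. Klemperer and Meyer \cite{KM} identify the roles of demand curvature and of the form of the shock. Padmanabhan, Tsetlin and Van Zandt \cite{PTV} show that valuation uncertainty favors setting a quantity, while market-size uncertainty favors setting a price. With uniform waiting costs, a scarce service rate acts exactly as a market size. With other cost distributions, or with a random number of servers, capacity changes the shape of the demand curve, and a different argument is needed.

The closest work is \cite{LZ}, whose selling strategies we adopt. The sufficiency half of Proposition~\ref{p:val} extends their tangent-line argument. Our other dominance results rest on a reduction to pairs of states, and our converses rest on adding a rare state to a deterministic system.

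\section{Model and Analysis}

Potential customers arrive as a Poisson process of rate $\lambda$. Their waiting costs have distribution function $G$, with $G(0)=0$. For $x>0$ let $c(x)=\inf\{z:G(z)\ge x\}$. This function is positive, nondecreasing and left-continuous, and $c(x)=\infty$ for $x>1$. We set $1/\infty=0$.

A state $\omega=(v,\mu)$ consists of a common valuation $v\ge0$ and a capacity $\mu\ge0$. It is independent of the waiting costs. Write $m=\mu/\lambda$. If a fraction $x$ of the market joins, the expected sojourn time is $W(x,m)\in(0,\infty]$. We assume that $W$ is continuous and nondecreasing in $x\ge0$, and finite exactly when $x<m$. In the M/M/1 queue, $W=1/(\lambda(m-x))$. The most patient customers join first, so the marginal customer's delay cost is
\[
h(x,m)=c(x)W(x,m).
\]
Inverse demand and demand in state $\omega$ are
\[
P_\omega(x)=[v-h(x,m)]^+,\qquad D_\omega(p)=\sup\{x>0:P_\omega(x)\ge p\},
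\]
with $\sup\emptyset=0$. Both are nonincreasing and upper semicontinuous on $(0,\infty)$. They satisfy $P_\omega\le v$, $D_\omega\le1$ and
\begin{equation}\label{e:dual}
P_\omega(x)\ge p\iff D_\omega(p)\ge x\qquad(x,p>0).
\end{equation}

As in \cite{LZ}, the seller posts one price before the state is known.
\begin{itemize}
\item \textbf{Spot Selling:} Customers see the state and then buy. The revenue rate at price $p$ is $R_s(p)=\lambda p\,\E D_\omega(p)$.
\item \textbf{Advance Selling:} A fraction $x$ buys before seeing the state. Ticket holders then join up to the largest $x'\le x$ with $h(x',m)\le v$, where $x'=0$ if there is none. If $x'<x$, continuity of $W$ gives $c(x)W(x',m)\ge v$, so the marginal buyer gains nothing by joining. Her ticket is thus worth $\E P_\omega(x)$, and the revenue rate is $R_a(x)=\lambda x\,\E P_\omega(x)$.
\end{itemize}
Let $R_s^*$ and $R_a^*$ be the suprema of these functions. We compare them through
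\[
\Delta_\omega(x,p)=xP_\omega(x)-pD_\omega(p).
\]
The first lemma supplies all our necessary conditions.

\begin{lemma}\label{l:rare}
Suppose $xP_{\omega_0}(x)$ has a positive maximum, attained only at $x_0$, and let $p_0=P_{\omega_0}(x_0)$. If the state is $\omega_1$ with probability $\varepsilon$ and $\omega_0$ otherwise, then as $\varepsilon\downarrow0$,
\[
R_a^*-R_s^*=\lambda\varepsilon\,\Delta_{\omega_1}(x_0,p_0)+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
The functions $xP_{\omega_i}(x)$, set to zero at $x=0$, are bounded and upper semicontinuous on $[0,1]$. Hence $R_a$ has a maximizer $x_\varepsilon$, and uniqueness of $x_0$ gives $x_\varepsilon\to x_0$. Moreover,
\[
x_0P_{\omega_1}(x_0)\le\frac{R_a^*/\lambda-(1-\varepsilon)x_0p_0}{\varepsilon}\le x_\varepsilon P_{\omega_1}(x_\varepsilon).
\]
By upper semicontinuity, the middle term tends to $x_0P_{\omega_1}(x_0)$. By \eqref{e:dual}, $pD_{\omega_0}(p)$ has maximum $x_0p_0$, attained only at $p_0$. The same argument therefore applies to $R_s^*$, with limit $p_0D_{\omega_1}(p_0)$. Subtracting gives the result.
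\end{proof}

The second lemma reduces dominance to a statement about two states. Call $\omega$ \emph{high} at $(x,p)$ if the inequalities in \eqref{e:dual} hold, and \emph{low} otherwise.

\begin{lemma}\label{l:pair}
Let $\Omega$ be a set of states.
\begin{enumerate}
\item[(a)] Suppose there is no $(x,p)\in(0,\infty)^2$ at which a high state and a low state of $\Omega$ both have $\Delta_\omega>0$. Then $R_s^*\ge R_a^*$ for every distribution on $\Omega$.
\item[(b)] Suppose there is no such point at which a high state and a low state both have $\Delta_\omega<0$. Then $R_a^*\ge R_s^*$ for every distribution on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix $x>0$. It suffices to find one price $p$ with $\Delta_\omega(x,p)\le0$ for all $\omega\in\Omega$. If $P_\omega(x)=0$ for all $\omega$, any price works. Otherwise, define
\begin{align*}
U&=\{p>0:\ P_\omega(x)>p\text{ and }\Delta_\omega(x,p)>0\text{ for some }\omega\in\Omega\},\\
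L&=\{p>0:\ P_\omega(x)<p\text{ and }\Delta_\omega(x,p)>0\text{ for some }\omega\in\Omega\}.
\end{align*}
These sets are open because each $D_\omega$ is upper semicontinuous, and they are disjoint by hypothesis. A state with $P_\omega(x)>0$ puts all small prices in $U$ and all prices above its valuation in $L$. Since $(0,\infty)$ is connected, some $p$ lies in neither set. At this price $\Delta_\omega\le0$ whenever $P_\omega(x)\ne p$. If $P_\omega(x)=p$, then $\Delta_\omega\le0$ by \eqref{e:dual}.

Part (b) follows by exchanging the roles of $(x,P_\omega)$ and $(p,D_\omega)$. Here we use \eqref{e:dual}, the bound $P_\omega\le v$, and the fact that $P_\omega(x)=0$ for $x>1$.
\end{proof}

\subsection{Uncertain Valuation}

Fix $m>0$. Write $h(x)=h(x,m)$ and $\bar x=\min\{1,m\}$.

\begin{prop}\label{p:val}
If $h$ is convex on $(0,\bar x)$, then $R_a^*\ge R_s^*$ for every valuation distribution. Otherwise, $R_s^*>R_a^*$ for some two-point valuation distribution.
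\end{prop}

\begin{proof}
\emph{Sufficiency.} Since $h$ is left-continuous and infinite beyond $\bar x$, it is convex and lower semicontinuous on $(0,\infty)$. Given $p>0$, let $x_0$ minimize $h(x)-p\log x$. Then $p/x_0$ is a subgradient of $h$ at $x_0$. In any state with $d=D_\omega(p)>0$,
\[
v-p\ge h(d)\ge h(x_0)+\frac{p}{x_0}(d-x_0).
\]
This gives $pd\le x_0(v-h(x_0))$. Hence $R_s(p)\le R_a(x_0)$.

\emph{Necessity.} Suppose $R_a^*\ge R_s^*$ for all two-point distributions. Let $h_0=h(0+)$, and let $\hat h$ be the supremum of the affine functions below $h$ on $(0,\infty)$. Then $h_0\le\hat h\le h$, and $\hat h=\infty$ on $(1,\infty)$. For $v>h_0$ define
\[
\Pi(v)=\max_{x>0}x(v-h(x)),\qquad\hat\Pi(v)=\sup_{x>0}x(v-\hat h(x)).
\]
Both functions are positive, finite and convex. We first show that they coincide.

Every maximizer in $\Pi(v)$ is a subgradient of $\Pi$ at $v$. The maximizer $x_0$ is therefore unique for all but countably many $v$. Take such a $v$ and put $p_0=v-h(x_0)$. For any $x$ with $h(x)<\infty$, apply Lemma~\ref{l:rare} with the rare valuation $p_0+h(x)$. In that state demand at $p_0$ is at least $x$, so $x_0[p_0+h(x)-h(x_0)]^+\ge p_0x$. Thus
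\[
h(x)\ge h(x_0)+\frac{p_0}{x_0}(x-x_0)\qquad\text{for all }x>0.
\]
The same bound then holds for $\hat h$, and so $x(v-\hat h(x))\le p_0x(2-x/x_0)\le p_0x_0$. This gives $\hat\Pi(v)=\Pi(v)$. By continuity, equality holds for all $v>h_0$.

Now fix $x\in(0,\bar x)$. We show that $h(x)=\hat h(x)$, which proves convexity. This is clear if $h(x)=h_0$. Otherwise $h(x')>h_0$ for some $x'<x$. The affine function $z\mapsto h_0+(h(x')-h_0)(z-x')$ lies below $h$, so $\hat h(x)>h_0=\hat h(0+)$. Hence $\hat h$ has a subgradient $k>0$ at $x$. For $v=\hat h(x)+kx$ we have
\[
z(v-\hat h(z))\le kz(2x-z),
\]
with equality at $z=x$. So $x$ is the only maximizer in $\hat\Pi(v)$. Because $h\ge\hat h$ and $\Pi=\hat\Pi$, a maximizer in $\Pi(v)$ is also a maximizer in $\hat\Pi(v)$. It must be $x$, and therefore $h(x)=\hat h(x)$.
\end{proof}

\textbf{Remark:} If $G$ has a density that is nonincreasing to the right of the lowest cost, then $c$ is convex, and so is $h$ whenever $W$ is convex. Advance dominance then holds for exponential and Pareto costs as well as uniform ones. For lognormal costs, and for gamma or Weibull costs with shape above one, $h(x)\to0$ and $h(x)/x\to\infty$ as $x\downarrow0$. Such an $h$ is not convex, so valuation uncertainty alone can make spot selling strictly better.

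\subsection{Uncertain Capacity}

Now let $v$ be known, let $\mu\in[0,\mu_h]$ with $\mu_h>0$, and write $m_h=\mu_h/\lambda$. We first put Lemma~\ref{l:pair}(a) in a form that can be checked by calculation.

\begin{lemma}\label{l:step}
Fix a set of capacities. Suppose that whenever $x>0$ and two of these capacities satisfy
\begin{equation}\label{e:straddle}
h(x,m_2)<y<h(x,m_1)<\infty,
\end{equation}
there is a $k>0$ such that, for $i=1,2$, the step $t_i=(y-h(x,m_i))/k$ satisfies $x+t_i\le0$ or $h(x+t_i,m_i)\le y$. Then $R_s^*\ge R_a^*$ for every $v$ and every distribution on this set.
\end{lemma}

\begin{proof}
Suppose a low state $1$ and a high state $2$ both have $\Delta_i(x,p)>0$. Then $0<P_1(x)<p<P_2(x)$, so \eqref{e:straddle} holds with $y=v-p$. The hypothesis gives $D_i(p)\ge x+(P_i(x)-p)/k$. Hence
\[
\Delta_i(x,p)\le(P_i(x)-p)(x-p/k),\qquad i=1,2.
\]
The right-hand sides cannot both be positive. This contradiction shows that Lemma~\ref{l:pair}(a) applies.
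\end{proof}

The next lemma controls the change in the waiting cost over such a step.

\begin{lemma}\label{l:tan}
Let $j\in\{1,2\}$, and suppose $f(z)=(m_h-z)^j/c(z)$ is convex on $(0,m_h)$. For each $x\in(0,m_h)$ with $c(x)<\infty$, there is a $\beta\ge0$ such that
\begin{equation}\label{e:tan}
\frac{c(x)}{c(x+t)}\ge\frac{1-\beta t-jt/S}{(1-t/S)^j}
\end{equation}
whenever $0<S\le m_h-x$ and $-x<t<S$.
\end{lemma}

\begin{proof}
Since $f$ is convex and $f(x)>0$, the function $c$ has a finite right derivative at $x$. Put $\beta=c'_+(x)/c(x)$. The inequality $f(x+t)\ge f(x)+f'_+(x)t$ is \eqref{e:tan} with $S=m_h-x$. As a function of $u=1/S$, the right-hand side of \eqref{e:tan} has derivative
\[
-\frac{jt^2(\beta+(j-1)u)}{(1-tu)^{j+1}}\le0.
\]
So the inequality persists for smaller $S$.
\end{proof}

Call $G$ \emph{regular} if $xc(x)$ is convex on $(0,1)$. When $G$ has a positive density $g$, this is the familiar requirement that the virtual cost $z+G(z)/g(z)$ be nondecreasing.

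\begin{prop}\label{p:cap}
Consider the M/M/1 queue and the condition
\begin{equation}\label{e:C}
\frac{(m_h-x)^2}{c(x)}\ \text{ is convex on }(0,m_h).
\end{equation}
If \eqref{e:C} holds, then $R_s^*\ge R_a^*$ for every $v$ and every capacity distribution on $[0,\mu_h]$. If $G$ is regular and \eqref{e:C} fails, then $R_a^*>R_s^*$ for some $v$ and some two-point capacity distribution on $(0,\mu_h]$.
\end{prop}

\begin{proof}
\emph{Sufficiency.} We verify the hypothesis of Lemma~\ref{l:step}. Given \eqref{e:straddle}, choose $m_0\in(m_1,m_2)$ with $h(x,m_0)=y$. Take $\beta$ from Lemma~\ref{l:tan} with $j=2$, and put $s=m_0-x$ and $k=y(\beta+1/s)$. For a capacity $m>x$, define
\begin{equation}\label{e:rta}
r=\frac{s}{m-x},\qquad t=\frac{y-h(x,m)}{k}=\frac{1-r}{\beta+1/s},\qquad a=\frac ts.
\end{equation}
Then $1-\beta t=r+a$ and $t/(m-x)=ar$. We have $ar<1$, since either $a\le0$ or $0<a\le1-r$. If $x+t>0$, then
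\begin{equation}\label{e:goal}
h(x+t,m)\le y\iff\frac{c(x)}{c(x+t)}\ge\frac{r}{1-ar}.
\end{equation}
For $m=m_2$ we have $a>0$. Applying \eqref{e:tan} with $S=m_2-x$ gives
\[
\frac{c(x)}{c(x+t)}\ge\frac{r+a-2ar}{(1-ar)^2}=\frac{r}{1-ar}+\frac{a(1-r)^2}{(1-ar)^2}.
\]
For $m=m_1$ we have $a<0$. If $x+t>0$, applying \eqref{e:tan} with $S=s$ gives
\[
\frac{c(x)}{c(x+t)}\ge\frac{r-a}{(1-a)^2}=\frac{r}{1-ar}-\frac{a(1-r)^2}{(1-a)^2(1-ar)}.
\]
In both cases the inequalities in \eqref{e:goal} hold, as required.

\emph{Necessity.} Let $G$ be regular, and suppose $R_s^*\ge R_a^*$ for all $v$ and all two-point distributions on $(0,\mu_h]$. Fix $0<m_0<m_h$. Take any $x\in(0,m_0)$ at which $c$ and its left derivative are finite. By regularity, this includes every $x<\min\{1,m_0\}$. Put
\[
\beta=\frac{c'_-(x)}{c(x)},\quad s=m_0-x,\quad y=h(x,m_0),\quad k=y(\beta+1/s),\quad v=y+kx.
\]
The function $zh(z,m_0)$ is strictly convex where it is finite, and $v$ is its left derivative at $x$. So $x$ is the unique optimal cutoff at capacity $m_0$, with price $p_0=kx$.

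For small $|t|$, let $r=1-(\beta+1/s)t$, $a=t/s$ and $m=x+s/r<m_h$, so that \eqref{e:rta} holds. At capacity $m$ we have $xP(x)=p_0(x+t)$. Lemma~\ref{l:rare} forces $D(p_0)\ge x+t$ in that state. Hence the inequalities in \eqref{e:goal} hold. For $f(z)=(m_0-z)^2/c(z)$ they give
\begin{equation}\label{e:touch}
\frac{f(x+t)}{f(x)}\ge\frac{r(1-a)^2}{1-ar}=r-a+\frac{a(1-r)^2}{1-ar}=1-\Big(\beta+\frac2s\Big)t+O(|t|^3).
\end{equation}
Thus the continuous function $f$ satisfies
\[
\liminf_{t\to0}\frac{f(x+t)+f(x-t)-2f(x)}{t^2}\ge0\qquad\text{for all }x\in(0,\min\{1,m_0\}).
\]
For any $\eta>0$, it follows that $f(z)+\eta z^2$ minus an affine function has no local maximum in this interval. So $f(z)+\eta z^2$ lies below its chords and is convex. Letting $\eta\downarrow0$ and $m_0\uparrow m_h$ shows that $f_h(z)=(m_h-z)^2/c(z)$ is convex on $(0,\min\{1,m_h\})$.

It remains to treat $m_h>1$. Suppose $c(1)<\infty$. Since $f_h$ is convex and nonincreasing on $(0,1]$ and left-continuous at $1$, its left derivative there is finite, and so is that of $c$. Then \eqref{e:touch} applies at $x=1$ with $m_0\in(1,m_h)$, contradicting $f(1+t)=0$ for $t>0$. Hence $c(1)=\infty$. So $f_h$ decreases continuously to zero at $1$ and stays at zero, which makes it convex on $(0,m_h)$.
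\end{proof}

\textbf{Remark:} For uniform costs and $m_h\le1$, the function in \eqref{e:C} is $m_h^2/x-2m_h+x$, and we recover the capacity result of \cite{LZ}. For $m_h>1$ it jumps at $x=1$, so their scarcity bound $\mu_h\le\lambda$ cannot be relaxed at all. Scarcity alone is not sufficient for other costs. A decreasing step density with a drop at a quantile $x<m_h$ is regular, but it creates a concave kink in \eqref{e:C}.

\section{Robustness under General Queues and Joint Uncertainty}

Proposition~\ref{p:val} already allows a general delay function. We now extend the capacity result beyond the M/M/1 queue, and then let both sources of uncertainty act together.

\subsection{Uncertain Capacity in M/G/1 and M/M/$n$ Queues}

We consider two first-come, first-served systems.

\paragraph{Random Speed.} In the M/G/1 queue, service times are distributed as $B/\mu$, where $B$ has a fixed distribution with $\E B=1$ and $\E B^2<\infty$. By the Pollaczek--Khinchine formula,
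\begin{equation}\label{e:PK}
W(x,m)=\frac{\E B^2}{2\lambda}\Big(\frac\delta m+\frac1{m-x}\Big),\qquad\delta=\frac{2}{\E B^2}-1\in(-1,1].
\end{equation}

\paragraph{Random Staffing.} In the M/M/$n$ queue, each server has a fixed rate $\nu$, the number $n$ is random, and $\mu=n\nu$. At offered load $\ell=\lambda x/\nu<n$,
\[
W=\frac{1+q_n(\ell)}{\nu},\qquad q_n(\ell)=\frac{C_n(\ell)}{n-\ell},
\]
where $C_n$ is Erlang's delay probability. Lee and Cohen \cite{LC} proved that $C_n$ is convex on $(0,n)$. It also increases from $0$ to $1$. Hence both $W(x,m)$ and $(m-x)W(x,m)$ are convex in $x\in(0,m)$.

We need one more property: at equal delay, the larger system is less sensitive to extra load. The derivative formula and the two monotonicity facts in the proof are classical, and we derive them for completeness.

\begin{lemma}\label{l:erlang}
If $n_1<n_2$ and $q_{n_1}(\ell_1)=q_{n_2}(\ell_2)$ with $0<\ell_i<n_i$, then $q_{n_1}'(\ell_1)\ge q_{n_2}'(\ell_2)>0$.
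\end{lemma}

\begin{proof}
Let $s=n-\ell$ and $J_n(\ell)=\int_0^\infty e^{-\ell u}(1+u)^{n-1}du$. Expanding the power shows that Erlang's formula reads $1/C_n=1+sJ_n$. We have $J_n'=J_n-J_{n+1}$, and integration by parts gives $\ell J_{n+1}=1+nJ_n$. It follows that $C_n'/C_n=s/\ell+(1-C_n)/s$, and so
\begin{equation}\label{e:slope}
\frac{q_n'}{q_n}=\frac s\ell+\frac2s-q_n>0.
\end{equation}
Hold $s$ fixed. The integrand of $J_n$ is $e^{su}(1+u)^{-1}[e^{-u}(1+u)]^n$, which decreases in $n$. So $q_n=1/(s(1+sJ_n))$ increases in $n$. Now hold $b=\ell/n$ fixed instead. Both $s$ and
\[
sJ_n=(1-b)\int_0^\infty e^{-bu}(1+u/n)^{n-1}du
\]
increase in $n$, so $q_n$ decreases in $n$. Since $q_n$ increases with the load, equal delays require $n_2-\ell_2\ge n_1-\ell_1$ and $\ell_2/n_2\ge\ell_1/n_1$. Thus both $2/s$ and $s/\ell$ in \eqref{e:slope} are weakly smaller in the larger system.
\end{proof}

We say that $G$ has an \emph{increasing generalized failure rate} (IGFR) if it has a density $g$ that is positive and continuous on an open interval and zero elsewhere, and $zg(z)/(1-G(z))$ is nondecreasing on that interval; see \cite{Lariviere}. The uniform, exponential, gamma, Weibull, lognormal and Pareto distributions are all IGFR.

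\begin{prop}\label{p:gen}
Suppose $(m_h-x)/c(x)$ is convex on $(0,m_h)$. In both systems above, $R_s^*\ge R_a^*$ for every known $v$ and every capacity distribution on $[0,\mu_h]$. In particular, this holds whenever $G$ is IGFR and $\mu\le\lambda$ almost surely.
\end{prop}

\begin{proof}
If $G$ is IGFR, then with $z=c(x)$,
\[
\frac{d}{dx}\,\frac{1-x}{c(x)}=-\frac1z\Big(1+\frac{1-G(z)}{zg(z)}\Big)
\]
is nondecreasing. The last assertion therefore follows from the first with $m_h=1$.

We again use Lemma~\ref{l:step}. Given \eqref{e:straddle}, put $w=y/c(x)$ and $W_i=W(x,m_i)$. Then $W_2<w<W_1$. In both systems $W$ decreases with capacity, so $x<m_1<m_2$. We claim that there are $\gamma>0$ and $S_1,S_2\in(0,m_h-x]$ with the following property. For $i=1,2$ and every $t>-x$ between $0$ and $T_i=(w-W_i)/\gamma$, endpoints included, we have $t<S_i$ and
\begin{equation}\label{e:Q}
(1-t/S_i)\big(W(x+t,m_i)-w\big)\le W_i-w+\gamma t.
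\end{equation}

Assume the claim. Take $\beta$ from Lemma~\ref{l:tan} with $j=1$, and let $k=c(x)(\beta w+\gamma)$. The step $t_i=(w-W_i)/(\beta w+\gamma)$ lies between $0$ and $T_i$, and it makes the right-hand side of \eqref{e:Q} equal to $-\beta wt_i$. If $x+t_i>0$, then \eqref{e:Q} and \eqref{e:tan} give
\[
\frac{W(x+t_i,m_i)}{w}\le\frac{1-\beta t_i-t_i/S_i}{1-t_i/S_i}\le\frac{c(x)}{c(x+t_i)}.
\]
Thus $h(x+t_i,m_i)\le y$, as Lemma~\ref{l:step} requires. We now prove the claim in each system.

\textbf{Case 1: M/G/1.} The claim is unaffected by rescaling $W$, so we drop the constant factor in \eqref{e:PK}. Choose $m_0\in(m_1,m_2)$ with $W(x,m_0)=w$. Put $s=m_0-x$ and $s_i=m_i-x$. Then
\[
W(x+t,m_i)-w=\frac1{s_i-t}-\frac1s-e_i,\qquad e_i=\frac{\delta(s_i-s)}{m_0m_i}.
\]
Take $\gamma=1/s^2$, $S_1=s$ and $S_2=s_2$.

For $i=2$ we have $t\ge0$. Since $\delta s^2\le m_0m_2$, we have $T_2<s+s^2e_2\le s_2$. The right side of \eqref{e:Q} minus the left side equals
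\[
\frac{t(s_2-s)}{s_2}\Big(\frac1{s^2}-\frac{\delta}{m_0m_2}\Big)\ge0.
\]
For $i=1$ we have $t\le0<S_1$, and the difference equals
\[
\frac{t(s_1-s)}{s}\Big(\frac1{s_1(s_1-t)}-\frac{\delta}{m_0m_1}\Big).
\]
The first factor is nonnegative because $s_1<s$. The second is nonnegative because $s_1<m_0$, $s_1-t<m_1$ and $\delta\le1$.

\textbf{Case 2: M/M/$n$.} Each $W(\cdot,m_i)$ increases from $1/\nu$ to $\infty$, and $w>W_2>1/\nu$. So there are $0<z_1<x<z_2<m_2$ with $W(z_i,m_i)=w$. Take $\gamma=\partial_xW(z_1,m_1)$ and $S_i=m_i-x$. The left side of \eqref{e:Q} is then convex in $t$, the right side is affine, and they agree at $t=0$.

For $i=2$, convexity of $W$ and Lemma~\ref{l:erlang} give $w-W_2\le\gamma(z_2-x)$. Thus $T_2\le z_2-x<S_2$. At $t=T_2$ the left side of \eqref{e:Q} is nonpositive and the right side is zero. Hence \eqref{e:Q} holds on $[0,T_2]$.

For $i=1$, convexity gives $W_1-w\ge\gamma(x-z_1)$, so $T_1\le z_1-x$. For $t>-x$ in $[T_1,z_1-x]$, the left side is nonpositive and the right side is nonnegative. In particular, \eqref{e:Q} holds at both ends of $[z_1-x,0]$, and hence throughout that interval.
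\end{proof}

\textbf{Remark:} In both systems $W$ is convex in $x$. So when capacity is scarce, Propositions~\ref{p:val} and~\ref{p:gen} extend both rankings of \cite{LZ} to these queues for uniform, exponential and Pareto costs. For lognormal costs only the capacity ranking survives.

\subsection{When Both Uncertainty Sources Exist}

In this subsection we use the model of \cite{LZ}: the queue is M/M/1, $G$ is uniform on $[0,1]$, and $\mu\le\lambda$. We take $v>0$ and $\mu>0$, and define
\[
V=v+\frac1\lambda,\qquad\theta_\omega=\frac Vm=\frac{1+\lambda v}{\mu}.
\]
Here $P=P_\omega(x)$ is positive exactly when $x<mv/V$, and $D=D_\omega(p)$ is positive exactly when $p<v$. When both are positive, the indifference conditions read
\[
(V-P)(m-x)=\frac m\lambda=(V-p)(m-D).
\]
Hence $D-x=(m-x)(P-p)/(V-p)$. Substituting into $\Delta_\omega=x(P-p)-p(D-x)$ gives
\begin{equation}\label{e:factor}
\Delta_\omega(x,p)=\frac{(P-p)(xV-pm)}{V-p}.
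\end{equation}
In a known state, $xP_\omega(x)$ is strictly concave where it is positive. The first-order condition gives the unique optimum
\begin{equation}\label{e:opt}
x_0=\rho m,\qquad p_0=\rho V,\qquad\rho=1-\frac1{\sqrt{1+\lambda v}}.
\end{equation}

\paragraph{Comonotone Shocks.} A common cause, such as weather, may move valuation and capacity in the same direction. Call a set of states a \emph{chain} if any two of its members are ordered coordinatewise.

\begin{prop}\label{p:joint}
In the model of this subsection, let $\Omega\subset(0,\infty)\times(0,\lambda]$ be a chain.
\begin{enumerate}
\item[(a)] $R_a^*\ge R_s^*$ for every distribution on $\Omega$ if and only if $(1+\lambda v)/\mu$ is nondecreasing along $\Omega$.
\item[(b)] $R_s^*\ge R_a^*$ for every distribution on $\Omega$ if and only if $(1+\lambda v)/\mu$ is nonincreasing along $\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
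We claim that if $\Delta_\omega(x,p)\ne0$, then $\theta_\omega-p/x$ has the sign of $\Delta_\omega$ in a high state and the opposite sign in a low state. When $P,D>0$, which includes all high states, this follows from \eqref{e:factor}. If $D=0<P$, then $\Delta_\omega>0$ and $x<mv/V\le mp/V$, so $\theta_\omega<p/x$. If $P=0<D$, then $\Delta_\omega<0$ and $x\ge mv/V>mp/V$, so $\theta_\omega>p/x$. This proves the claim.

Since $P_\omega(x)$ is nondecreasing in $v$ and $\mu$, every high state lies above every low state in the chain. If a high and a low state both have $\Delta_\omega<0$, the claim gives $\theta_{\rm high}<p/x<\theta_{\rm low}$. This is impossible when $\theta$ is nondecreasing. If both have $\Delta_\omega>0$, it gives $\theta_{\rm high}>p/x>\theta_{\rm low}$, which is impossible when $\theta$ is nonincreasing. Lemma~\ref{l:pair} now proves both sufficiency statements.

For necessity, take distinct states $\omega_0\le\omega_1$ in $\Omega$, and let $(x_0,p_0)$ be optimal in $\omega_0$. Then $P_{\omega_1}(x_0)>p_0$, and $p_0/x_0=\theta_{\omega_0}$ by \eqref{e:opt}. By \eqref{e:factor}, $\Delta_{\omega_1}(x_0,p_0)$ has the sign of $\theta_{\omega_1}-\theta_{\omega_0}$. If this difference is nonzero, Lemma~\ref{l:rare} gives a two-point distribution for which $R_a^*-R_s^*$ has the same sign.
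\end{proof}

\textbf{Remark:} The two rankings of \cite{LZ} correspond to chains on which $\mu$ or $v$ is constant. If $\mu$ is proportional to $1+\lambda v$, the two strategies earn exactly the same optimal revenue, however large the shocks are.

\paragraph{Small Shocks with Arbitrary Dependence.} Fix $\bar v>0$ and $0<\bar\mu<\lambda$. Let $\bar V=\bar v+1/\lambda$ and $\rho=1-(1+\lambda\bar v)^{-1/2}$.

\begin{prop}\label{p:small}
In the model of this subsection, let $V=\bar V(1+\varepsilon X)$ and $\mu=\bar\mu(1+\varepsilon Y)$, where $X$ and $Y$ are bounded with mean zero. As $\varepsilon\downarrow0$,
\[
R_a^*-R_s^*=\varepsilon^2\,\frac{\bar\mu\bar V\rho}{1-\rho}\,\E\big[(X-Y)(X+\rho Y)\big]+o(\varepsilon^2).
\]
In particular, for uncorrelated shocks and all sufficiently small $\varepsilon>0$, advance selling is strictly better if $\E X^2>\rho\,\E Y^2$, and spot selling is strictly better if $\E X^2<\rho\,\E Y^2$.
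\end{prop}

\begin{proof}
Let $(x_0,p_0)$ be the optimum \eqref{e:opt} at $(\bar v,\bar\mu)$. Both revenue functions are jointly continuous in their argument and $\varepsilon$, and they can be maximized over fixed compact intervals. Their maximizers therefore tend to $x_0$ and $p_0$.

Near $x_0$ and for small $\varepsilon$, $P_\omega(x)$ is positive and smooth in $(x,\omega)$. Since the shocks are bounded with mean zero,
\[
R_a(x)=A_0(x)+\varepsilon^2A_2(x)+O(\varepsilon^3)
\]
uniformly near $x_0$, where $A_0$ is maximized at $x_0$ and $A_2$ is continuous. Hence $R_a^*=R_a(x_0)+o(\varepsilon^2)$. Likewise $R_s^*=R_s(p_0)+o(\varepsilon^2)$. The revenue gap is thus $\lambda\E\Delta_\omega(x_0,p_0)+o(\varepsilon^2)$. Using $\lambda\bar V(1-\rho)^2=1$, the three terms in \eqref{e:factor} are
\begin{align*}
P_\omega(x_0)-p_0&=\varepsilon\bar V(X+\rho Y)+O(\varepsilon^2),\\
x_0V-p_0m&=\varepsilon\rho\bar V\bar\mu(X-Y)/\lambda,\\
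V-p_0&=(1-\rho)\bar V+O(\varepsilon).
\end{align*}
Substituting and taking expectations completes the proof.
\end{proof}

\paragraph{Example.} The experiment in \cite[Section 3.3]{LZ} has $\lambda=2$ and $\bar v=\bar\mu=1$, with independent uniform shocks of half-widths $d_v$ and $d_\mu$. The leading term in Proposition~\ref{p:small} is approximately $0.1627d_v^2-0.1547d_\mu^2$, which changes sign at $d_v\approx0.975\,d_\mu$. This accounts for the switch that they observe near the diagonal. Table~\ref{t:cmp} compares the two calculations.

\begin{table}[ht]
\centering
\caption{Revenue Gap $R_a^*-R_s^*$ for Small Independent Shocks}\label{t:cmp}
\begin{tabular}{cc|rr}
\hline
$d_v$&$d_\mu$&Leading term&Reported in \cite{LZ}\\
\hline
0.05&0.05&$0.00002$&$0.00002$\\
0.05&0.15&$-0.00307$&$-0.00310$\\
0.15&0.05&$0.00327$&$0.00327$\\
0.15&0.15&$0.00018$&$0.00015$\\
\hline
\end{tabular}
\end{table}

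\textbf{Remark:} The variance comparison does not extend to large shocks. To see this, allow full outages, and let $\mu\in\{0,\lambda\}$ be independent of $v$. Both revenues equal their known-capacity values multiplied by $\Pr(\mu=\lambda)$. Advance selling then dominates by Proposition~\ref{p:val}, although the coefficient of variation of $\mu$ can be arbitrarily large.

\section{Conclusion}

Whether the source of uncertainty settles the choice between advance and spot selling depends on the distribution of waiting costs. Under valuation uncertainty, convexity of the marginal delay cost is exactly what guarantees advance dominance. Under capacity uncertainty with scarce capacity, spot dominance holds for all IGFR costs, in M/G/1 queues and in M/M/$n$ queues with random staffing. In the uniform M/M/1 model with scarce capacity, both rankings are special cases of one rule for comonotone shocks, based on the ratio $(1+\lambda v)/\mu$.

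Two questions remain open. Our converse under capacity uncertainty covers only the M/M/1 queue with regular costs, and the condition for other queues is only shown to be sufficient. Under joint uncertainty, we have not characterized the ranking for large shocks that are not comonotone.

\begin{thebibliography}{99}
\bibitem{EH} N.~M. Edelson and D.~K. Hildebrand. Congestion tolls for Poisson queuing processes. \emph{Econometrica}, 43:81--92, 1975.
\bibitem{Hassin} R.~Hassin. Information and uncertainty in a queuing system. \emph{Probability in the Engineering and Informational Sciences}, 21:361--380, 2007.
\bibitem{KM} P.~Klemperer and M.~Meyer. Price competition vs.\ quantity competition: the role of uncertainty. \emph{RAND Journal of Economics}, 17:618--638, 1986.
\bibitem{Lariviere} M.~A. Lariviere. A note on probability distributions with increasing generalized failure rates. \emph{Operations Research}, 54:602--604, 2006.
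\bibitem{LC} H.~L. Lee and M.~A. Cohen. A note on the convexity of performance measures of M/M/c queueing systems. \emph{Journal of Applied Probability}, 20:920--923, 1983.
\bibitem{LZ} Y.~Liu and D.~Zhan. Advance versus spot selling in queueing systems: the effect of uncertainty sources. arXiv:2610.30156, 2026.
\bibitem{Naor} P.~Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24, 1969.
\bibitem{PTV} V.~Padmanabhan, I.~Tsetlin, and T.~Van Zandt. Setting price or quantity: depends on what the seller is more uncertain about. \emph{Quantitative Marketing and Economics}, 8:35--60, 2010.
\bibitem{Weitzman} M.~L. Weitzman. Prices vs.\ quantities. \emph{Review of Economic Studies}, 41:477--491, 1974.
\bibitem{XS} J.~Xie and S.~M. Shugan. Electronic tickets, smart cards, and online prepayments: when and how to advance sell. \emph{Marketing Science}, 20:219--243, 2001.
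\end{thebibliography}

\end{document}
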